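# Universal Coordinates for Brownian and Graph RKHSs

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinatewise optimizers depend on the coordinates in which a function space is written. We ask whether one coordinate system, fixed before the data are seen, can make per-coordinate step sizes almost as effective as Newton's method on every data set. For the finite Brownian RKHS, no basis can. We prove that a mildly redundant system can, and that the same holds for the Dirichlet energy of every weighted graph. On $n$ vertices there are $O(n\log^7n)$ fixed atoms in which diagonal scaling gives regularized least squares condition number $O(\log^4n)$, for all sample weights and all regularization strengths. The main tool is a multilevel frame, built from random walks, in which every function has a stable expansion without cancellation. In this frame, coordinatewise descent converges linearly at a rate independent of the loss, for all separable convex losses, including nonsmooth losses and hard constraints. The conditioning theorem extends to every regularizer of factor width two. Factor width three can require exponentially many atoms, as does the sum of two Brownian profiles.

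## 1 Introduction

A regularized kernel objective contains two geometries: the RKHS norm and the empirical loss. Newton's method adapts to their sum in any coordinates. A method with one step size per coordinate can only rescale the axes it is given, so its best possible performance depends on the parameterization (Qu et al., 2022).

Mohammadigohari and Camps-Valls (2026) isolate this dependence in a finite Brownian RKHS on $[-A,A]$ with $G$ cells. Their nodal coordinates diagonalize a loss supported on the grid, but give the norm condition number $\Theta(G^2)$. Their increment coordinates diagonalize the norm and give least squares condition number at most $1+A/\rho$, where $\rho$ is the regularization strength. They point out that this bound is not uniform in $A$ or $\rho$, that it is not a nonlinear convergence rate, and that their formulas need a uniform one-dimensional grid. We construct coordinates adapted to both geometries at once, on every graph.

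The closest constructions come from multigrid. Multilevel hat functions form redundant coordinates in which diagonal scaling preconditions the Laplacian (Bramble et al., 1990; Griebel, 1994). Kolev et al. (2014) add piecewise-constant reaction terms, and Hu and Lin (2022) study multilevel expansions of graphs. Arbitrary sample weights are harder, because they can pin any set of nodes. For such sets, and for obstacle constraints, the classical stability bounds for hat functions are polylogarithmic in two dimensions and lose a power of the mesh size in three (Kornhuber and Yserentant, 1994; Tai, 2003; Gräser and Kornhuber, 2009). On general graphs, nearly linear-time algorithms exist for linear systems (Spielman and Teng, 2014; Peng and Spielman, 2014) and obstacle problems (Chen et al., 2021). Their elimination or squaring steps depend on the vertex data, so they do not supply fixed coordinates. Our requirement is closer in spirit to oblivious routing (Englert and Räcke, 2009).

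We replace hat functions by occupation measures of random walks. A walk is thin enough to pass between pinned nodes that a hat function cannot avoid. The variance bound of Kipnis and Varadhan (1986) and the maximal inequality of Naor et al. (2006) suggest the two frame inequalities. To obtain a small frame we use repeated squaring (Rozenman and Vadhan, 2005; Peng and Spielman, 2014), with edge splitting and matrix martingales as in Kyng and Sachdeva (2016). The coefficients are differences of local minima, as in Tai (2003). The new step is a squaring procedure that preserves occupation measures exactly, together with a quadratic potential that controls them through all levels.

Our contributions are:

1. a nearly linear-size frame on every weighted graph, with fast transforms and stable sign-preserving expansions;
2. explicit diagonal step sizes with polylogarithmic condition number for all data, and a linear rate that is uniform over separable convex losses;
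3. a conditioning theorem for all regularizers of factor width two, with no dependence on their entries; and
4. lower bounds showing that redundancy is necessary and that neither factor width three nor two coupled profiles can be allowed.

All proofs appear in the appendix, where Table 1 lists the results.

## 2 Notation and Preliminaries

We write $\|x\|_M^2=x^\top Mx$, $M^\dagger$ for the pseudoinverse, and $e_v$ for a canonical basis vector. All implied constants are absolute.

A *network* is a connected simple graph with $n\ge2$ vertices, $m$ edges, conductances $a_e>0$, and an anchor vertex $o$. Set $U=a_{\max}/a_{\min}$ and $\Lambda=\log(2nU)$. The Laplacian $K$ defines the RKHS

$$
\mathcal H=\{f\in\mathbb R^V:f(o)=0\},\qquad \|f\|_K^2=\sum_{e=\{x,y\}}a_e\,(f(x)-f(y))^2 .
$$

Its kernel is $K_0^{-1}$, where $K_0$ is $K$ without the row and column of $o$. The finite Brownian RKHS is the path with an even number $G$ of edges, conductances $1/h$ with $h=2A/G$, and its midpoint as anchor.

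A *dictionary* is a matrix $\Psi$, and its columns $\psi_1,\dots,\psi_N$ are *atoms*. Under the parameterization $f=\Psi c$, gradient descent on an objective $R$ with step size $\eta_j$ in coordinate $j$ maps to

$$
f\leftarrow f-P\nabla R(f),\qquad P=\Psi\operatorname{diag}(\eta)\Psi^\top .
$$

**Definition 1 (Universal condition number).** For $H\succ0$, let $\kappa(\Psi;H)$ be the infimum of all $\kappa$ such that $\kappa^{-1}H^{-1}\preceq P\preceq H^{-1}$ for some $\eta\ge0$. Set

$$
\kappa_*(\Psi;K_0)=\sup_{\rho>0,\ \mu\ge0}\kappa\big(\Psi;\rho K_0+\operatorname{diag}\mu\big).
$$

The matrix $\rho K_0+\operatorname{diag}\mu$ is the Hessian of regularized least squares with sample weight $\mu_v$ at $v$. The steps may depend on the data, but the dictionary may not.

We use a standard criterion (Xu, 1992). Omit atoms with $\eta_j=0$, and suppose that

$$
\|\Psi c\|_H^2\le C_1\sum_j\frac{c_j^2}{\eta_j}\quad\text{for all }c,
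\qquad
\min_{\Psi c=f}\sum_j\frac{c_j^2}{\eta_j}\le C_2\|f\|_H^2\quad\text{for all }f. \tag{1}
$$

The minimum equals $f^\top P^{-1}f$, so $C_2^{-1}H^{-1}\preceq P\preceq C_1H^{-1}$.

## 3 Sign-Preserving Frames

The following property makes no reference to data. It asks for expansions that are stable in the RKHS norm and have no cancellation at any vertex.

**Definition 2 (Sign-preserving frame).** Let nonnegative atoms $\psi_\gamma\in\mathcal H$, with weights $\omega_\gamma>0$, be divided into levels $0,\dots,J$. They form a *sign-preserving frame* with constant $\Gamma\ge1$ if:

- **(F1)** On each level, $\sum_\gamma\psi_\gamma\le1$ pointwise.
- **(F2)** On each level, $\|\sum_\gamma c_\gamma\psi_\gamma\|_K^2\le\sum_\gamma\omega_\gamma c_\gamma^2$ for all $c$.
- **(F3)** Every $f\in\mathcal H$ has an expansion $f=\sum_\gamma c_\gamma\psi_\gamma$ over all levels with $\sum_\gamma\omega_\gamma c_\gamma^2\le\Gamma\|f\|_K^2$, in which $c_\gamma$ lies between $0$ and $f(v)$ whenever $\psi_\gamma(v)>0$.

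**Theorem 1 (Frames on every network).** *Every network has a sign-preserving frame with*

$$
J=O(\Lambda),\qquad \Gamma=O(\Lambda^3),\qquad N=O(m\Lambda^2+n\Lambda^7).
$$

*Multiplication by $\Psi$ or $\Psi^\top$ takes $O(m\Lambda^2+n\Lambda^7)$ arithmetic operations. A randomized algorithm constructs the frame in $m\Lambda^{O(1)}$ operations, with probability at least $1-1/n$.*

### 3.1 Random-Walk Construction

Put $w_k=2^{1-k}a_{\max}$. Round each conductance down to a value $w_{k(e)}$ with $k(e)\ge1$. This changes the energy by a factor of at most two. In this subsection and Appendix B, $K$ denotes the rounded Laplacian. Define

$$
r=250J,\qquad \varepsilon=\frac1r,\qquad \alpha=\frac{\varepsilon^2}{2000J^2},\qquad \bar N=(2r+1)m+\frac{29(r+1)Jn}{\alpha},
$$

where $J$ is the least positive integer with $2^J\ge8nU\bar N$. Since $\bar N=O(mJ+nJ^6)$, we have $J=O(\Lambda)$.

Level $k$ is a multigraph $E_k$ on $V$, and each edge $\gamma\in E_k$ carries a vector $\psi_\gamma\in\mathbb R_{\ge0}^V$. Every edge, including a loop, has two half-edges. The *far end* of a half-edge is the vertex of the other one.

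Let $L_k$ be the unit-weight Laplacian of $E_k$. Let $W_k$ be the Laplacian of the network edges with $k(e)>k$, taken with weights $a_e/w_k$. Set $M_k=L_k+W_k$. The *score* of $\gamma=\{x,y\}\in E_k$ is

$$
\lambda_\gamma=\|e_x-e_y\|_{M_k^\dagger}^2+\|\psi_\gamma\|_K^2/w_k .
$$

**Definition 3 (Walk hierarchy).** Initially $E_0$ has $r\deg(v)$ loops at each vertex $v$, each carrying $e_v/(r\deg v)$. Here $\deg$ is the unweighted degree in the network. For $k=0,\dots,J-1$:

1. **Select.** Choose a set of edges that contains every edge of score above $\alpha$, and only edges of score above $\alpha/2$. Call their half-edges *idle*. Make at most one more half-edge idle at each vertex, so that an even number of non-idle half-edges remains there.
2. **Pad.** For each idle half-edge at $v$, add to $E_k$ another $r$ loops at $v$ carrying zero. All non-idle half-edges are *active*. Let $D_k$ be the diagonal matrix counting them at each vertex.
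3. **Match.** Independently at each vertex, draw a uniform perfect matching $i\leftrightarrow i'$ of the active half-edges.
4. **Concatenate.** Each matched pair generates one edge of $E_{k+1}$ joining its two far ends. Each idle half-edge generates a copy of its own edge. If $\gamma(i)$ is the edge containing $i$ and $\pi(i)$ is the edge generated by $i$, set
$$
\psi_{\gamma'}=\frac12\sum_{i:\,\pi(i)=\gamma'}\psi_{\gamma(i)}. \tag{2}
$$
5. **Insert.** Add to $E_{k+1}$ each network edge with $k(e)=k+1$, carrying zero.

By (2), $\sum_{\gamma\in E_k}\psi_\gamma=\mathbf 1$ at every level. Step 1 withholds from the matching any edge that is too influential for concentration, and step 2 makes those edges a small fraction of each degree.

For $\varphi\in\mathbb R^V$ and $g\perp\mathbf 1$, write $s_\gamma=\langle g,\psi_\gamma\rangle$ and define the potential

$$
Q_k(\varphi,g)=\sum_{\gamma=\{x,y\}\in E_k}\Big[s_\gamma^2+2s_\gamma\big(\varphi(x)+\varphi(y)\big)\Big]-\|\varphi\|_{M_k}^2 .
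$$

Padding changes neither $M_k$ nor $Q_k$.

**Proposition 1 (Invariants of the hierarchy).** *With probability at least $1-1/(2n)$, the following hold for $0\le k\le J$.*

1. *$\ker M_k=\operatorname{span}(\mathbf 1)$ and $w_kM_k\preceq(1+3\varepsilon/2)^kK\preceq2K$.*
2. *$M_k\preceq\frac32D_k$ if $k<J$.*
3. *$Q_k(\varphi,g)\le(5+k/J)\,w_k\|g\|_{K^\dagger}^2$ for all $\varphi$ and all $g\perp\mathbf 1$.*
4. *$|E_k|\le\bar N$.*

Item 3 gives (F2), while item 1 controls the oscillation of a function along the walks and gives (F3). Both are matrix inequalities, so no union bound over data sets is needed.

## 4 Coordinates and Optimizers

Fix a sign-preserving frame. For least squares, all step sizes come from one product $\Psi^\top\mu$.

**Theorem 2 (Data-uniform conditioning).** *Let $\rho>0$, $\mu\ge0$, and $H=\rho K_0+\operatorname{diag}\mu$. The steps*

$$
\eta_\gamma=\frac1{\rho\,\omega_\gamma+\langle\mu,\psi_\gamma\rangle}
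$$

*satisfy (1) with $C_1=J+1$ and $C_2=\Gamma$. Hence $\kappa_*(\Psi;K_0)\le\Gamma(J+1)$, which is $O(\Lambda^4)$ for the frame of Theorem 1. The same holds on the subspace of functions vanishing on any prescribed vertex set, if atoms meeting that set receive step zero.*

In the Brownian model, samples may also lie between nodes.

**Corollary 1 (Brownian least squares).** *For every even $G$ there is a dictionary $\Psi$ of $O(G\log^7G)$ profiles with the following property. Let $H$ be the Hessian of*

$$
\frac1{2q}\sum_{i=1}^q(f(x_i)-y_i)^2+\frac\rho2\int_{-A}^A(f')^2
$$

*over anchored piecewise-linear $f$. Then*

$$
\kappa(\Psi;H)=O\!\left(\Big(1+\frac{A\nu}{G\rho}\Big)\log^4G\right),
$$

*where $\nu\le1$ is the largest fraction of the samples in the interior of one cell.*

For samples at nodes, the bound is independent of $A$ and $\rho$. Appending the $G$ increment atoms retains the earlier bound $1+A/\rho$ as well.

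We next drop the quadratic loss. Let $\ell_v:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, proper, and convex, and let

$$
R(f)=\frac\rho2\|f\|_K^2+\sum_{v\ne o}\ell_v(f(v)),\qquad R^*=\min_{\mathcal H}R .
$$

This includes hinge, logistic, and quantile losses, as well as pointwise bounds. At a point with $R(f)<\infty$, associate with each atom the scalar function

$$
\Phi_\gamma(t)=\rho t\langle Kf,\psi_\gamma\rangle+\frac{\rho\,\omega_\gamma}2t^2+\sum_{v:\,\psi_\gamma(v)>0}\psi_\gamma(v)\big[\ell_v(f(v)+t)-\ell_v(f(v))\big].
$$

**Theorem 3 (Loss-uniform linear convergence).** *Let $R(f)<\infty$.*

1. *If $t_\gamma$ minimizes $\Phi_\gamma$ and $f^+=f+\frac1{J+1}\sum_\gamma t_\gamma\psi_\gamma$, then*
$$
R(f^+)-R^*\le\Big(1-\frac1{\Gamma(J+1)}\Big)\big(R(f)-R^*\big).
$$
2. *If $f^+$ is obtained by exact line search along a uniformly random atom, then*
$$
\mathbb E\,R(f^+)-R^*\le\Big(1-\frac1{\Gamma N}\Big)\big(R(f)-R^*\big).
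$$

With the frame of Theorem 1, $O(\Lambda^4\log(1/\delta))$ rounds of independent scalar updates therefore reduce the gap to a fraction $\delta$ of its initial value. No smoothness, Lipschitz, or nondegeneracy constant of the loss enters. On a cubic grid the number of rounds is polylogarithmic in every dimension.

## 5 Scope of Universal Coordinates

A positive semidefinite matrix has *factor width at most $k$* if its quadratic form is a sum of squares of linear forms, each involving at most $k$ variables (Boman et al., 2005). Width two includes anchored Laplacians, signed Laplacians, and symmetric M-matrices. For least squares, the result extends to this whole class and the dependence on $U$ disappears.

**Theorem 4 (Factor width two).** *Let $K_0\in\mathbb R^{p\times p}$, $p\ge2$, be positive definite with factor width at most two. There is a dictionary $\Psi$ with $O(p\log^7p)$ atoms and $\kappa_*(\Psi;K_0)=O(\log^4p)$.*

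**Theorem 5 (Obstructions).**

1. *(Redundancy.) In the finite Brownian RKHS, every dictionary with $G+q$ atoms, $0\le q<G$, satisfies*
$$
\kappa_*(\Psi;K_0)\ge\frac{(G+1)^2}{\pi^2(q+1)^2}.
$$
2. *(Factor width three.) For $p=2d+1\ge3$ and every $\tau>0$, there is a positive definite $K_0\in\mathbb R^{p\times p}$ of factor width at most three for which every dictionary with fewer than $2^d$ atoms has $\kappa_*(\Psi;K_0)\ge\tau/(12p^2)$.*
3. *(Two profiles.) Consider least squares for $f_1(s)+f_2(t)$, with two finite Brownian profiles, the sum of their energies as regularizer, and samples at pairs of nodes. If $\kappa(\Psi;H)$ is bounded over all samples and all $\rho>0$, then $\Psi$ has at least $2^G-1$ atoms.*

## 6 Conclusion

A graph Dirichlet norm and all pointwise losses can be made almost diagonal in one system of coordinates. Its size is nearly linear, and the data enter only through scalar step sizes or scalar subproblems. For least squares, such coordinates exist throughout factor width two and can fail to exist at width three.

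**Limitations.** The logarithmic exponents and constants are not optimized. We report no experiments and claim no speedup over existing Laplacian solvers. Theorem 3 counts scalar minimizations, whose cost depends on the loss, and its rate retains a logarithmic dependence on $U$. Our steps use curvature, so the results do not give a rate for Adam. Joint training of several profiles is not covered, and Theorem 5(3) rules out the same guarantee there.

## A Additional Notation

**Table 1.** Guide to the results.

| Result | Content | Uses |
|---|---|---|
| Proposition 1 | Invariants of the walk hierarchy | Lemma D1 |
| Theorem 1 | Sign-preserving frames | Proposition 1 |
| Theorem 2, Corollary 1 | Data-uniform conditioning | Theorem 1 |
| Theorem 3 | Loss-uniform convergence | Definition 2 |
| Theorem 4 | Factor width two | Theorems 1 and 2 |
| Theorem 5 | Lower bounds | Lemma D2 |

We write $\mathrm{Deg}=\operatorname{diag}(\deg v)$, and $\Delta_\gamma f$ for the increment of $f$ along an arbitrarily oriented edge $\gamma$. The *children* of $\gamma'\in E_{k+1}$ are the edges $\gamma(i)$ with $\pi(i)=\gamma'$. The positive and negative parts of a function satisfy $\|f_+\|_K^2+\|f_-\|_K^2\le\|f\|_K^2$, as one checks edge by edge. We also use that $0\preceq X\preceq tD$ with $D\succ0$ implies $XD^{-1}X\preceq tX$.

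## B Proofs of the Frame Results

### B.1 Proof of Proposition 1

We first record three degree bounds. Let $\iota(v)$ be the number of idle half-edges at $v$. The active degree equals the degree before padding plus $(2r-1)\iota(v)$. Concatenation does not decrease degrees, since each half-edge at $x$ is opposite to a half-edge with far end $x$. Finally, the weights in $W_k$ are at most $1/2$. Hence

$$
D_{k+1}\succeq D_k\succeq2r\,\mathrm{Deg},\qquad \iota(v)\le\tfrac\varepsilon2D_k(v,v),\qquad W_k\preceq\mathrm{Deg}\preceq\tfrac\varepsilon2D_k. \tag{3}
$$

**Initial level.** Here $M_0=K/w_0\preceq\mathrm{Deg}$, which gives items 1 and 2. It also gives $\|g\|^2_{\mathrm{Deg}^{-1}}\le w_0\|g\|_{K^\dagger}^2$ for $g\perp\mathbf 1$. Therefore

$$
Q_0(\varphi,g)=\sum_v\frac{g(v)^2}{r\deg v}+4\langle g,\varphi\rangle-\frac{\|\varphi\|_K^2}{w_0}\le5w_0\|g\|_{K^\dagger}^2 .
$$

Now condition on a history for which items 1–3 hold through level $k<J$. Abbreviate

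$$
M=M_k,\qquad D=D_k,\qquad \beta=5+k/J\le6,
$$

$$
\|g\|_*^2=w_k\|g\|_{K^\dagger}^2,\qquad \|(\varphi,g)\|^2=\|\varphi\|_M^2+\|g\|_*^2 .
$$

Put $\sigma^2=\sum_{\gamma\in E_k}s_\gamma^2$ and $b(v)=\frac12\sum_{i\text{ at }v}s_{\gamma(i)}$. Since $\sum_vb(v)=\langle g,\mathbf 1\rangle=0$, we can write $b=Mu$. Completing the square and applying item 3 give

$$
Q_k(2\varphi,g)=\sigma^2+4\|u\|_M^2-4\|\varphi-u\|_M^2,\qquad \sigma^2+4\|u\|_M^2\le\beta\|g\|_*^2. \tag{4}
$$

**Size.** The first terms of the scores sum to $\operatorname{tr}(M^\dagger L_k)\le n$. Apply $\sigma^2\le6\|g\|_*^2$ to $g=Ky$ and sum over a $K$-orthonormal basis of vectors $y\perp\mathbf 1$. This shows that the second terms sum to at most $6n$.

Thus at most $14n/\alpha$ edges are selected, and at most $28n/\alpha+n\le29n/\alpha$ half-edges are idle. Each idle half-edge raises the edge count by at most $r+1$ through padding and concatenation. There are $2rm$ initial edges and at most $m$ insertions in total. This proves item 4 for the padded $E_k$ and for $E_{k+1}$ before its padding. In particular, active degrees are at most $2\bar N\le e^J$.

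**An exact recursion.** For a half-edge $i$ at $v$ with far end $x$, set

$$
\delta_i=\varphi(x)-\varphi(v),\quad s_i=s_{\gamma(i)},\quad z_i=\delta_i+\frac{s_i}2,\quad q_i=\frac{s_i^2}4+s_i\big(2\varphi(v)+\delta_i\big)-\delta_i^2 .
$$

The edge generated by an idle half-edge $i$ contributes $q_i$ to $Q_{k+1}(\varphi,g)$. The edge generated by a matched pair contributes

$$
\frac{(s_i+s_{i'})^2}4+(s_i+s_{i'})\big(2\varphi(v)+\delta_i+\delta_{i'}\big)-(\delta_i-\delta_{i'})^2=q_i+q_{i'}+2z_iz_{i'} .
$$

The two values $q_i$ belonging to an edge of $E_k$ sum to half its contribution to $Q_k(2\varphi,g)$. The inserted edges and $W_{k+1}$ together contribute $-2\|\varphi\|_{W_k}^2$, which is half the contribution of $W_k$ to $Q_k(2\varphi,g)$. Consequently,

$$
Q_{k+1}(\varphi,g)=\tfrac12Q_k(2\varphi,g)+\sum_{i\text{ active}}z_iz_{i'}. \tag{5}
$$

**Concentration.** Each $z_i$ is a linear functional of $(\varphi,g)$, unchanged by adding a constant to $\varphi$. It therefore acts on a Euclidean space of dimension $2(n-1)$ with norm $\|(\varphi,g)\|$. By Cauchy–Schwarz, its squared dual norm is at most $\lambda_{\gamma(i)}$, and this is at most $\alpha$ when $i$ is active. Moreover, by (4),

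$$
\sum_{\text{all }i}z_i^2=2\|\varphi\|_{L_k}^2+\frac{\sigma^2}2\le3\|(\varphi,g)\|^2. \tag{6}
$$

Let $Z(v)$ be the sum of $z_i$ over the active half-edges at $v$. By Lemma D1, with conditional probability at least $1-4ne^{-J}$,

$$
\Big|\sum_{i\text{ active}}z_iz_{i'}-\|Z\|_{D^{-1}}^2\Big|\le3\varepsilon\|(\varphi,g)\|^2\qquad\text{for all }(\varphi,g). \tag{7}
$$

Assume this event. The sum of $z_i$ over all half-edges at $v$ is $(b-L_k\varphi)(v)$. If $Z^{\rm idle}$ denotes the corresponding sum over idle half-edges, then

$$
Z=M(u-\varphi)+\xi,\qquad \xi=W_k\varphi-Z^{\rm idle}.
$$

The error satisfies

$$
\|\xi\|_{D^{-1}}^2\le2\|W_k\varphi\|_{D^{-1}}^2+2\|Z^{\rm idle}\|_{D^{-1}}^2\overset{(a)}{\le}\varepsilon\|\varphi\|_M^2+\varepsilon\sum_iz_i^2\overset{(b)}{\le}4\varepsilon\|(\varphi,g)\|^2. \tag{8}
$$

Here (a) uses (3) and Cauchy–Schwarz at each vertex, and (b) uses (6).

**Item 3 at the next level.** Item 2, (8), and the inequality $(x+y)^2\le\frac76x^2+7y^2$ give

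$$
\|Z\|_{D^{-1}}^2\le\tfrac74\|\varphi-u\|_M^2+28\varepsilon\|(\varphi,g)\|^2 .
$$

It follows that

$$
\begin{aligned}
Q_{k+1}(\varphi,g)&\overset{(a)}{\le}\frac\beta2\|g\|_*^2-\frac14\|\varphi-u\|_M^2+31\varepsilon\|(\varphi,g)\|^2\\
&\overset{(b)}{\le}\Big(\frac\beta2+124\varepsilon\Big)\|g\|_*^2-\Big(\frac14-62\varepsilon\Big)\|\varphi-u\|_M^2 .
\end{aligned} \tag{9}
$$

Here (a) combines (4), (5), and (7). Step (b) uses $\|(\varphi,g)\|^2\le2\|\varphi-u\|_M^2+4\|g\|_*^2$, which follows from (4). Since $62\varepsilon<1/4$, $248\varepsilon<1/J$, and $w_k=2w_{k+1}$, item 3 holds at level $k+1$.

**Items 1 and 2 at the next level.** Take $g=0$ and $u=0$, so that $Q_{k+1}(\varphi,0)=-\|\varphi\|^2_{M_{k+1}}$. By (9), $M_{k+1}\succeq(\frac14-62\varepsilon)M$, so the Laplacian $M_{k+1}$ has only constants in its kernel. By (5) and (7),

$$
\|\varphi\|_{M_{k+1}}^2\le(2+3\varepsilon)\|\varphi\|_M^2-\|Z\|_{D^{-1}}^2 .
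$$

Dropping the last term proves item 1. For item 2, use $-\|Z\|_{D^{-1}}^2\le2\langle Z,\varphi\rangle+\|\varphi\|_D^2$ and $Z=-M\varphi+\xi$. With (8) and $M\preceq\frac32D$, this yields

$$
\|\varphi\|_{M_{k+1}}^2\le\|\varphi\|_D^2+2\langle\xi,\varphi\rangle+3\varepsilon\|\varphi\|_M^2\le\Big(1+2\sqrt{6\varepsilon}+\tfrac92\varepsilon\Big)\|\varphi\|_D^2\le\tfrac32\|\varphi\|_D^2 .
$$

Item 2 now follows from (3). The total failure probability is at most $4nJe^{-J}\le1/(2n)$, because $e^J\ge8n\bar N\ge8n^2J$. ∎

### B.2 Proof of Theorem 1

Fix a hierarchy satisfying Proposition 1. Property (F1) follows from (2).

**Upper bound.** Item 3 with $\varphi=0$ and $g=Ky$ gives $\sum_{\gamma\in E_k}\langle Ky,\psi_\gamma\rangle^2\le6w_k\|y\|_K^2$. Take $y=\sum_{\gamma\in E_k}c_\gamma\psi_\gamma$ and apply Cauchy–Schwarz to $\|y\|_K^2=\sum_\gamma c_\gamma\langle Ky,\psi_\gamma\rangle$. The result is

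$$
\Big\|\sum_{\gamma\in E_k}c_\gamma\psi_\gamma\Big\|_K^2\le6w_k\sum_{\gamma\in E_k}c_\gamma^2. \tag{10}
$$

**Expansion.** Let $f\in\mathcal H$ be nonnegative. If $\gamma$ has no children, let $\underline f_\gamma$ be the minimum of $f$ at its endpoints. Otherwise, let $\underline f_\gamma$ be the minimum of these numbers over its children. By induction, $0\le\underline f_\gamma\le f(v)$ whenever $v$ is an endpoint of $\gamma$ or $\psi_\gamma(v)>0$.

For $\gamma\in E_k$ with half-edges $i$ and $j$, define

$$
c_\gamma=\underline f_\gamma-\tfrac12\big(\underline f_{\pi(i)}+\underline f_{\pi(j)}\big)\quad(k<J),\qquad c_\gamma=\underline f_\gamma\quad(k=J).
$$

Then $0\le c_\gamma\le\underline f_\gamma$. Put $f_k=\sum_{\gamma\in E_k}\underline f_\gamma\psi_\gamma$. We have $f_0=f$, and (2) gives $f_k-f_{k+1}=\sum_{\gamma\in E_k}c_\gamma\psi_\gamma$ for $k<J$. Telescoping shows that $f=\sum_\gamma c_\gamma\psi_\gamma$.

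**Stability.** For $\gamma=\{x,y\}$, set

$$
t_\gamma=\max\{f(x),f(y)\}-\underline f_\gamma,\qquad T_k^2=w_k\sum_{\gamma\in E_k}t_\gamma^2 .
$$

Suppose that $\gamma'$ has children, and choose a child $\gamma^*$ with $\underline f_{\gamma^*}=\underline f_{\gamma'}$. This child shares an endpoint with $\gamma'$, and also with every child $\gamma$ of $\gamma'$. Hence

$$
t_{\gamma'}\le t_{\gamma^*}+|\Delta_{\gamma'}f|,\qquad 0\le\underline f_\gamma-\underline f_{\gamma'}\le t_{\gamma^*}. \tag{11}
$$

If $\gamma'$ has no children, then $t_{\gamma'}=|\Delta_{\gamma'}f|$. Each edge is chosen as $\gamma^*$ at most twice, and $2w_{k+1}=w_k$. Therefore

$$
T_{k+1}\overset{(a)}{\le}T_k+\sqrt{w_{k+1}}\,\|f\|_{L_{k+1}}\overset{(b)}{\le}T_k+\sqrt2\,\|f\|_K .
$$

Here (a) is Minkowski's inequality applied to (11), and (b) is item 1 of Proposition 1. Since $T_0=0$, we obtain $T_k^2\le2k^2\|f\|_K^2$.

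Each edge of $E_{k+1}$ is generated by at most two half-edges. For $k<J$, the second inequality in (11) thus gives

$$
w_k\sum_{\gamma\in E_k}c_\gamma^2\le\frac{w_k}2\sum_i\big(\underline f_{\gamma(i)}-\underline f_{\pi(i)}\big)^2\le2T_k^2\le4k^2\|f\|_K^2 .
$$

For the last level, Cauchy–Schwarz along a path to the anchor gives $\|f\|_\infty^2\le2nU\|f\|_K^2/a_{\max}$. Hence

$$
w_J\sum_{\gamma\in E_J}c_\gamma^2\le4nU\bar N2^{-J}\|f\|_K^2\le\|f\|_K^2 .
$$

The sum over all levels is at most $2J^3\|f\|_K^2$.

For signed $f$, subtract the expansions of $f_+$ and $f_-$. If $\psi_\gamma(v)>0$, then $0\le c_\gamma(f_\pm)\le f_\pm(v)$, so the difference lies between $0$ and $f(v)$. The stability bound persists, because $(x-y)^2\le x^2+y^2$ for $x,y\ge0$.

Atoms with $\psi_\gamma(o)>0$ always have coefficient zero, and we remove them from the frame. Set $\omega_\gamma=12w_k$ on level $k$ to account for rounding. Then (F2) and (F3) hold for the original Laplacian with $\Gamma=24J^3$, and $N\le(J+1)\bar N$.

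**Cost.** Recursion (2) computes all products $\langle g,\psi_\gamma\rangle$ with $O(1)$ operations per edge of the hierarchy. Its transpose computes $\Psi c$.

Step 1 of Definition 3 needs the scores only within a factor $4/3$, with threshold $3\alpha/4$. The first term of a score is an effective resistance in a graph with at most $\bar N+m$ edges. All these resistances can be estimated to that accuracy in $m\Lambda^{O(1)}$ operations (Spielman and Srivastava, 2011). The second term is $1/w_k$ times the squared length of the weighted increment vector of $\psi_\gamma$. A Johnson–Lindenstrauss sketch of dimension $O(\Lambda)$ estimates all these lengths, and the sketches obey (2). Taking medians of $O(\Lambda)$ repetitions makes the total probability of an inaccurate score at most $1/(2n)$. The other steps cost $O(\bar N)$ per level. ∎

## C Proofs of the Optimization Results and Lower Bounds

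### C.1 Proof of Theorem 2

On one level, (F1) and Cauchy–Schwarz give $(\sum_\gamma c_\gamma\psi_\gamma(v))^2\le\sum_\gamma c_\gamma^2\psi_\gamma(v)$. Combining this with (F2) and summing the $J+1$ levels gives

$$
\|\Psi c\|_H^2\le(J+1)\sum_\gamma\big(\rho\,\omega_\gamma+\langle\mu,\psi_\gamma\rangle\big)c_\gamma^2 .
$$

Conversely, expand $f$ by (F3). Since $c_\gamma^2\le c_\gamma f(v)$ whenever $\psi_\gamma(v)>0$,

$$
\sum_\gamma\frac{c_\gamma^2}{\eta_\gamma}\le\rho\Gamma\|f\|_K^2+\sum_v\mu_vf(v)\sum_\gamma c_\gamma\psi_\gamma(v)=\rho\Gamma\|f\|_K^2+\sum_v\mu_vf(v)^2\le\Gamma\|f\|_H^2 .
$$

This proves (1). Dividing the steps by $J+1$ gives the normalization of Definition 1. If $f$ vanishes on a set, (F3) assigns coefficient zero to every atom meeting it, which proves the last assertion. ∎

### C.2 Proof of Corollary 1

Take the frame of Theorem 1 for the path, where $U=1$. Changing $A$ only rescales its weights. Write $H=B+\rho K_0$, where $B$ is the data Hessian. Let $\mu_v=q^{-1}\sum_i\phi_v(x_i)$, where $\phi_v$ is the hat function at $v$.

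If a sample has barycentric coordinates $(\theta,1-\theta)$ in a cell with nodal values $x$ and $y$, then

$$
\theta x^2+(1-\theta)y^2-\big(\theta x+(1-\theta)y\big)^2=\theta(1-\theta)(x-y)^2 .
$$

Hence $0\preceq\operatorname{diag}\mu-B\preceq\frac{h\nu}4K_0$, and

$$
H\preceq\rho K_0+\operatorname{diag}\mu\preceq\Big(1+\frac{h\nu}{4\rho}\Big)H .
$$

Theorem 2 and $h=2A/G$ finish the proof. ∎

### C.3 Proof of Theorem 3

The functions $R$ and $\Phi_\gamma$ are closed, proper, and strongly convex, so they have minimizers. Let $f^*$ minimize $R$, and expand $d=f^*-f=\sum_\gamma c_\gamma\psi_\gamma$ by (F3). Put $\theta=1/\Gamma$.

We use the convexity inequality for sign-compatible sums that underlies Graver-basis methods (Murota et al., 2004). If $\psi_\gamma(v)>0$ and $d(v)\ne0$, then $\theta c_\gamma/d(v)\in[0,1]$, so

$$
\ell_v(f(v)+\theta c_\gamma)-\ell_v(f(v))\le\frac{\theta c_\gamma}{d(v)}\big[\ell_v(f^*(v))-\ell_v(f(v))\big].
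$$

If $\psi_\gamma(v)>0$ and $d(v)=0$, then $c_\gamma=0$ and the left side vanishes. Multiply by $\psi_\gamma(v)$, sum, and use the stability bound in (F3):

$$
\begin{aligned}
\sum_\gamma\Phi_\gamma(t_\gamma)\le\sum_\gamma\Phi_\gamma(\theta c_\gamma)
&\le\theta\rho\langle Kf,d\rangle+\frac{\rho\theta^2\Gamma}2\|d\|_K^2+\theta\sum_{v\ne o}\big[\ell_v(f^*(v))-\ell_v(f(v))\big]\\
&=-\frac{R(f)-R^*}\Gamma .
\end{aligned} \tag{12}
$$

For part 1, the numbers $\psi_\gamma(v)/(J+1)$ sum to at most one by (F1). Jensen's inequality gives

$$
\ell_v(f^+(v))-\ell_v(f(v))\le\frac1{J+1}\sum_{\gamma:\,\psi_\gamma(v)>0}\psi_\gamma(v)\big[\ell_v(f(v)+t_\gamma)-\ell_v(f(v))\big].
$$

By (F2), $\|f^+-f\|_K^2\le\frac1{J+1}\sum_\gamma\omega_\gamma t_\gamma^2$. Thus $R(f^+)-R(f)\le\frac1{J+1}\sum_\gamma\Phi_\gamma(t_\gamma)$, and (12) applies.

For part 2, the bounds $0\le\psi_\gamma\le1$ and $\|\psi_\gamma\|_K^2\le\omega_\gamma$ give $R(f+t\psi_\gamma)-R(f)\le\Phi_\gamma(t)$. Minimize over $t$, average over $\gamma$, and use (12). ∎

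### C.4 Proof of Theorem 4

**Reduction to a sparse network.** The claim is invariant under positive diagonal congruence. Replacing $K_0$ by a matrix within a constant spectral factor changes $\kappa_*$ by at most a constant factor.

A matrix of factor width at most two becomes diagonally dominant under a positive diagonal congruence (Boman et al., 2005). After this scaling, adding $\lambda_{\min}I$ makes the dominance strict at the cost of a factor two. Write the result as $X+Y$, where $Y$ holds its positive off-diagonal entries. The double cover of Gremban (1996),

$$
\widetilde K_0=\begin{pmatrix}X&-Y\\-Y&X\end{pmatrix},
$$

is the anchored Laplacian of a network with $n=2p+1$ vertices.

Let $\widetilde H$ be the Hessian obtained by placing $\mu$ on both copies. The isometry $Tf=(f,-f)/\sqrt2$ satisfies $\widetilde HT=TH$, so $T^\top\widetilde H^{-1}T=H^{-1}$. A dictionary $\widetilde\Psi$ for the network therefore gives the dictionary $T^\top\widetilde\Psi$, with no larger $\kappa_*$.

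Every Laplacian is within a constant spectral factor of one with $O(n)$ edges (Batson et al., 2012). We may thus assume that we have a network with $m=O(n)$. By rescaling $\mu$, we also take $\rho=1$.

**Splitting into scales.** For $k\in\mathbb Z$, let $\theta_k=(8n^4)^k$. The *$k$-clusters* are the connected components formed by the edges with $a_e>\theta_{k+1}$. Let $\mathcal H_k$ consist of the anchored functions that are constant on $k$-clusters and vanish wherever $\mu_v>\theta_{k+1}$. Give it the norm

$$
\|f\|_k^2=\sum_{\theta_{k-1}<a_e\le\theta_{k+1}}a_e(\Delta_ef)^2+\frac{\theta_k}{n^2}\sum_{k\text{-clusters }C}f(C)^2+\sum_v\mu_vf(v)^2 .
$$

We claim that every finite sum with $f_k\in\mathcal H_k$ satisfies

$$
\Big\|\sum_kf_k\Big\|_H^2\le6\sum_k\|f_k\|_k^2, \tag{13}
$$

and that every $f\in\mathcal H$ is such a sum with

$$
\sum_k\|f_k\|_k^2\le4\|f\|_H^2. \tag{14}
$$

For (13), regard each $\mu_v>0$ as an extra edge from $v$ to $o$. There are at most $n^2$ edges in all. Consider one with conductance $a\in(\theta_j,\theta_{j+1}]$. The increment of $f_k$ across it vanishes for $k<j$. Its energy is included in $\|f_k\|_k^2$ for $k=j$ and $k=j+1$. For $k\ge j+2$,

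$$
a(\Delta f_k)^2\le4\theta_{j+1}\|f_k\|_\infty^2\le4n^2(8n^4)^{j+1-k}\|f_k\|_k^2 .
$$

Cauchy–Schwarz then gives $a(\sum_{k\ge j+2}\Delta f_k)^2\le n^{-2}\sum_k\|f_k\|_k^2$. Split the total increment into its parts $k=j$, $k=j+1$, and $k\ge j+2$. Applying $(x+y+z)^2\le3(x^2+y^2+z^2)$ and summing over edges proves (13).

For (14), first let $f\ge0$. Write $f=\sum_i\delta_i\mathbf 1_{S_i}$ with $\delta_i>0$ and at most $n$ nested level sets. Let $f_k$ collect the terms with $\theta_k<\|\mathbf 1_{S_i}\|_H^2\le\theta_{k+1}$. Such a set cuts no edge heavier than $\theta_{k+1}$, so $f_k\in\mathcal H_k$. Indicators of nested sets have nonnegative $H$-inner products. Hence

$$
\sum_k\|f_k\|_H^2\le\|f\|_H^2,\qquad \|f_k\|_H^2\ge\theta_k\sum_{i\text{ in }f_k}\delta_i^2\ge\frac{\theta_k}n\|f_k\|_\infty^2 .
$$

The second inequality gives $\|f_k\|_k^2\le2\|f_k\|_H^2$. Treating $f_+$ and $f_-$ separately proves (14). For fixed $\mu$, only finitely many $k$ occur as $f$ varies.

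**The dictionary.** Contract the $k$-clusters, and let $m_k$ be the number of edges in the first sum of $\|\cdot\|_k^2$ that join distinct clusters. Then $\sum_km_k\le2m$.

If $m_k>0$, form a network on the clusters met by these edges, with the cluster of $o$ as anchor. It consists of these edges and of anchor edges of conductance $\theta_k/n^2$, with parallel edges merged. This network does not depend on $\mu$. It has $O(m_k)$ vertices and edges, and its conductance ratio is $n^{O(1)}$. Theorem 1 gives it a frame with $O(m_k\log^7n)$ atoms, which we regard as functions on $V$.

Every other cluster contributes at most an orthogonal one-dimensional summand of $\mathcal H_k$, spanned by its indicator. The clusters over all $k$ form a laminar family, so there are fewer than $2n$ distinct indicators. Let $\Psi$ consist of these indicators, omitting those that contain $o$, and all the frames above. It has $O(n\log^7n)$ atoms.

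By Theorem 2, the atoms of scale $k$ satisfy (1) on $(\mathcal H_k,\|\cdot\|_k)$ with $C_1=O(\log n)$ and $C_2=O(\log^3n)$. By (13) and (14), their union over the relevant scales satisfies (1) for $H$ with constants of the same orders. If an indicator is used at several scales, we add its steps, which leaves $P$ unchanged. ∎

### C.5 Proof of Theorem 5

We begin with a consequence of Lemma D2. Let $B\succeq0$ have kernel spanned by a unit vector $a$, and suppose that $\kappa(\Psi;H)$ stays bounded for $H=\rho K_0+B$ as $\rho\to0$. Then $a^\top Ha=O(\rho)$. Also $I-aa^\top\preceq CB\preceq CH$ for some $C$, so the trace in Lemma D2 stays bounded. Since $\Psi$ is finite, one of its atoms is a nonzero multiple of $a$.

**Part 1.** We may assume $\kappa_*<\infty$. Taking $B=I-e_ve_v^\top$ shows that $\Psi$ contains all $G$ nodal vectors, which we normalize to $e_v$.

Now take $\mu=0$ and $\rho=1$, and suppose that $\kappa^{-1}K_0^{-1}\preceq P\preceq K_0^{-1}$. The step of $e_v$ is at most $1/K_0(v,v)\le h$. The eigenvalues of $K_0$ are

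$$
\frac4h\sin^2\frac{(2k-1)\pi}{2(G+1)},\qquad 1\le k\le G/2,
$$

each occurring twice (Mohammadigohari and Camps-Valls, 2026, Theorem 3). The lowest $q+1$ of them are thus at most $\pi^2(q+1)^2/(h(G+1)^2)$. Choose a unit vector $g$ in the span of their eigenvectors that is orthogonal to the remaining $q$ atoms. Then

$$
h\ge g^\top Pg\ge\frac{g^\top K_0^{-1}g}\kappa\ge\frac{h(G+1)^2}{\kappa\pi^2(q+1)^2}.
$$

**Part 2.** For $f=(t,x_1,y_1,\dots,x_d,y_d)$, define

$$
f^\top K_0f=\|f\|_2^2+\tau\sum_{i=1}^d(x_i+y_i-t)^2 .
$$

Choose one variable from each pair $(x_i,y_i)$. Give the chosen variables sample weight $\tau$ and the others weight zero, and take $\rho=1$. Let $a$ be the normalized indicator of $t$ and the unchosen variables. Then $a^\top Ha=1$.

By symmetry, suppose that all the $y_i$ were chosen. Then

$$
\operatorname{dist}(f,\mathbb Ra)^2\le\sum_i\big[y_i^2+(x_i-t)^2\big]\le3\sum_i\big[y_i^2+(x_i+y_i-t)^2\big]\le\frac3\tau\|f\|_H^2 .
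$$

Hence $\operatorname{tr}((I-aa^\top)H^{-1})\le3p/\tau$. If $\kappa_*<\tau/(12p^2)$, Lemma D2 gives an atom whose angle with $a$ has sine less than $1/(2\sqrt p)$.

Distinct choices give vectors with inner product at most $d/(d+1)$, so the sine of their angle is at least $1/\sqrt p$. The sine of the angle is a metric on lines. The $2^d$ choices therefore require distinct atoms.

**Part 3.** Let $S$ be a nonempty set of non-anchor nodes. Place samples at $(s,0)$ and $(0,s)$ for each $s\notin S$, and at $(s,t)$ for all $s,t\in S$. The kernel of the data Hessian is spanned by $(\mathbf 1_S,-\mathbf 1_S)$. By the opening observation, applied to the joint regularizer, $\Psi$ contains a multiple of each of these $2^G-1$ pairwise nonparallel vectors. ∎

## D Internal Lemmas

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2) in its two-sided form. If symmetric $p\times p$ martingale differences satisfy $\|\Xi_j\|\le b$ and $\|\sum_j\mathbb E_{j-1}\Xi_j^2\|\le\sigma^2$ almost surely, then

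$$
\mathbb P\Big\{\Big\|\sum_j\Xi_j\Big\|\ge t\Big\}\le2p\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
$$

**Lemma D1 (Random matchings).** *Let $J,\varepsilon,\alpha$ be as in Section 3.1. Let $I_v$ be disjoint sets of even sizes $d_v\in[2/\varepsilon,e^J]$. Suppose that vectors $a_i\in\mathbb R^p$, $i\in\bigcup_vI_v$, satisfy $\|a_i\|_2^2\le\alpha$ and $\|\sum_ia_ia_i^\top\|\le3$. Let $\bar a_v$ be their mean over $I_v$. Draw independent uniform perfect matchings $i\leftrightarrow i'$ of the sets $I_v$. Then, with probability at least $1-2pe^{-J}$,*

$$
\Big\|\sum_ia_ia_{i'}^\top-\sum_vd_v\bar a_v\bar a_v^\top\Big\|\le3\varepsilon .
$$

*Proof.* Write $x^{\otimes2}=xx^\top$. For an index set $I$ with mean vector $\bar a_I$, let $C(I)=\sum_{i\in I}(a_i-\bar a_I)^{\otimes2}$. Then $C(I)\preceq\sum_{i\in I}a_i^{\otimes2}$. Set $F=\sum_ia_ia_{i'}^\top$. Each partner is uniform among the other members of its set, so

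$$
\mathbb EF=\sum_vd_v\bar a_v^{\otimes2}-\sum_v\frac{C(I_v)}{d_v-1}.
$$

The last sum has norm at most $3/(2/\varepsilon-1)\le2\varepsilon$. It remains to bound $\|F-\mathbb EF\|$ by $\varepsilon$. Since

$$
F=\sum_ia_i^{\otimes2}-\sum_{\text{pairs }\{i,j\}}(a_i-a_j)^{\otimes2},
$$

it suffices to consider the Doob martingale of the second sum.

Expose the sets one at a time. Within a set, repeatedly draw a uniform pair $\{i,j\}$ from the unmatched indices $I$. Let $d=|I|\ge4$, since the last pair is determined. Before the draw, the expected contribution of $I$ is $\frac d{d-1}C(I)$. After the draw, it is

$$
(a_i-a_j)^{\otimes2}+\theta\,C(I\setminus\{i,j\}),\qquad \theta=\frac{d-2}{d-3}\le2 .
$$

Put $y_l=a_l-\bar a_I$. The martingale difference is $\Xi=X-\mathbb EX$, where expectations are conditional on the past, $X=X_1-\theta X_2$, and

$$
X_1=(y_i-y_j)^{\otimes2},\qquad X_2=C(I)-C(I\setminus\{i,j\})=y_i^{\otimes2}+y_j^{\otimes2}+\frac{(y_i+y_j)^{\otimes2}}{d-2}.
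$$

Let $Y=y_i^{\otimes2}+y_j^{\otimes2}$. Then $0\preceq X_1,X_2\preceq2Y$ and $\|Y\|\le8\alpha$. Consequently $\|\Xi\|\le64\alpha$, and

$$
\mathbb E\Xi^2\preceq2\,\mathbb EX_1^2+8\,\mathbb EX_2^2\preceq320\alpha\,\mathbb EY=\frac{640\alpha}dC(I)\preceq\frac{640\alpha}d\sum_{l\in I_v}a_l^{\otimes2}.
$$

The sum of $2/d$ over $d=4,6,\dots,d_v$ is at most $\ln d_v\le J$. The total predictable variation therefore has norm at most $960\alpha J$. Freedman's inequality bounds the failure probability by

$$
2p\exp\Big(-\frac{\varepsilon^2/2}{960\alpha J+64\alpha\varepsilon/3}\Big)\le2p\exp\Big(-\frac{\varepsilon^2}{2000\alpha J}\Big)=2pe^{-J}. \qquad∎
$$

**Lemma D2 (Isolated directions force atoms).** *Suppose that $\kappa^{-1}H^{-1}\preceq P\preceq H^{-1}$, where $P=\sum_j\eta_j\psi_j\psi_j^\top$ and $\eta\ge0$. For every unit vector $a$, some nonzero atom satisfies*

$$
\sin^2\angle(\psi_j,a)\le\kappa\,(a^\top Ha)\operatorname{tr}\big((I-aa^\top)H^{-1}\big).
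$$

*Proof.* The ratio $\operatorname{tr}((I-aa^\top)P)/\operatorname{tr}P$ is the average of $\sin^2\angle(\psi_j,a)$ with weights $\eta_j\|\psi_j\|_2^2$. Its numerator is at most $\operatorname{tr}((I-aa^\top)H^{-1})$. Its denominator is at least $\kappa^{-1}a^\top H^{-1}a\ge(\kappa\,a^\top Ha)^{-1}$. ∎
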